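\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[left=2cm, right=2cm, top=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cR}{\mathcal R}
\newcommand{\LL}{\mathbb L}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\begin{frontmatter}
\title{Ergodicity of Imprecise Markov Semigroups from a Single Ergodic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An imprecise Markov semigroup $\mathbf Q$ is a collection of Markov semigroups on one state space. Its Nisio semigroup $(T_t)_{t\ge0}$ gives upper expectations when switching among them is allowed. Caprio and Chen proved ergodic theorems for $\mathbf Q$ under order compactness and curvature bounds, or under uniform contraction and finite diameter. Later work assumes a Lyapunov function common to all models. We show that one ergodic model is enough. On any standard Borel space, if one element of $\mathbf Q$ converges to its invariant probability measure $\mu$, then $T_tf$ converges to a constant in $\LL^p(\mu)$, $p<\infty$, for every bounded Borel $f$. It also converges almost everywhere along times of density one. The other models are arbitrary. Full almost everywhere convergence can fail, already for two reversible ergodic models with the same invariant measure. Convergence is locally uniform for locally uniformly elliptic diffusions on a manifold, and under a curvature lower bound of either sign. Finally, we remove the finite diameter assumption from the Wasserstein theorem of Caprio and Chen, and we obtain a dimension-free exponential rate at curvature zero when the limit has a finite first moment.
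\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}

A Markov model of a random phenomenon predicts the value of an observable $f$ at time $t$ through the conditional expectation $P_tf(x)=\mathbb E[f(X_t)\mid X_0=x]$. The model is ergodic when this prediction settles, as $t$ grows, on a number that does not depend on $x$. Throughout the paper, ergodicity has this meaning: convergence of the semigroup to a constant.

The transition probabilities are seldom known exactly. \citet{CC} describe this situation by an \emph{imprecise Markov semigroup}, a collection $\mathbf Q$ of candidate semigroups, which we call models. If the model in force may change over time, and may depend on the current state, then the largest possible prediction is $T_tf(x)$, where $(T_t)_{t\ge0}$ is the Nisio semigroup of $\mathbf Q$.

Caprio and Chen prove two kinds of ergodic theorems. In their Theorems 10 and 12, an order compactness assumption provides $\mathbf Q$ with a greatest and a least element for one fixed observable. These two elements are shown to be ergodic when they are reversible diffusions with a Bakry-\'Emery curvature bound. In their Theorem 23, the role of the greatest element passes to the Nisio semigroup. It is shown to be ergodic on bounded Lipschitz functions when the space has finite diameter and all models contract the $1$-Wasserstein distance at a common exponential rate. They leave open the cases of infinite diameter and of more general observables.

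Other results are available for sublinear semigroups. Finite state spaces are well understood \citep{dCHQ,DB}. \citet{HLWZ} treat dissipative $G$-diffusions, and \citet{FZ} treat $G$-Brownian motion on closed manifolds. \citet{BC} prove stabilization in space for Bellman equations under Lyapunov conditions. The most general convergence theorems that we know of on noncompact spaces are the Harris theorems of \citet{ZZa,ZZb}. They assume a drift inequality $T_aV\le\gamma V+K$ with $\gamma<1$, together with local mixing. On infinite state spaces, then, these results ask all the models, and all ways of switching among them, to be stable at once.

Our aim is to show that convergence requires the stability of only one model. We prove the following.
\begin{itemize}
\item For locally uniformly elliptic diffusions on a connected manifold, $T_tf$ converges locally uniformly to a constant, for every bounded Borel $f$, as soon as one model has an invariant probability measure (Theorem \ref{thm-manifold}). We need no compactness, reversibility, curvature bound or Lyapunov function.
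\item On a standard Borel space, one ergodic model forces $T_tf$ to converge to a constant in $\LL^p$, and almost everywhere along times of density one (Theorem \ref{thm-general}). For reversible families this leads to a necessary and sufficient condition for ergodicity (Corollary \ref{cor-criterion}). The exceptional times cannot be removed: Stein's pointwise theorem is false for Nisio semigroups (Theorem \ref{thm-counter}).
\item The Wasserstein theorem holds in infinite diameter (Theorem \ref{thm-wass}). Under a curvature bound of either sign, it extends to all bounded Borel observables (Theorem \ref{thm-curv}). At curvature zero, a first moment $m$ gives an exponential rate $c/m^2$ with $c$ universal (Theorem \ref{thm-rate}).
\end{itemize}
In the autoencoder application proposed by \citet{CC}, this allows an unbounded latent space, observables such as the indicator of a decision region, and candidate walks that drift to infinity. Further comparisons with earlier work, and the origin of the tools that we borrow, are given next to the individual results.

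Section \ref{prelim} constructs the Nisio semigroup on Borel functions and proves the basic lemma. Sections \ref{riemann}, \ref{general} and \ref{metric} treat manifolds, measurable spaces and metric spaces, respectively, and Section \ref{concl} lists some open questions. The counterexample is built in \ref{app-counter}, and measurability is dealt with in \ref{app-meas}.

\section{Imprecise Markov Semigroups and Reference Models}\label{prelim}

Let $(E,\mathcal F)$ be a standard Borel space. When we use a topology on $E$, it is a Polish topology generating $\mathcal F$. We write $B(E)$ for the bounded Borel functions, $\mu(f)=\int_E f\dd\mu$, and $\osc(f)=\sup f-\inf f$. The following assumption is in force throughout.

\begin{assumption}[Measurable Family]\label{ass-meas}
We have $\mathbf Q=\{\mathbf P^\theta\}_{\theta\in\Theta}$, where $\Theta$ is a nonempty standard Borel space. Each $\mathbf P^\theta=(P^\theta_t)_{t\ge0}$ is given by probability kernels $p^\theta_t(x,\cdot)$, with $P^\theta_0=\mathrm{Id}$ and $P^\theta_{t+s}=P^\theta_tP^\theta_s$. The map $(t,x,\theta)\mapsto p^\theta_t(x,A)$ is Borel for each $A\in\mathcal F$.
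\end{assumption}

The models need not have invariant measures. Since suprema over $\Theta$ need not be Borel, we work in the class $U(E)\supseteq B(E)$ of bounded upper semianalytic functions, all of which are universally measurable.

\begin{definition}[Supersolutions and the Nisio Semigroup]\label{def-nisio}
A \emph{supersolution} is a family $(u_t)_{t\ge0}$ of universally measurable functions, each bounded below, such that $u_{t+s}\ge P^\theta_su_t$ on $E$ for all $s,t\ge0$ and $\theta\in\Theta$. For $f\in U(E)$, put
\[
T^0_tf\coloneqq\sup_{\theta}P^\theta_tf,\qquad
T^{k+1}_tf\coloneqq\sup_{\theta,\ 0\le s\le t}P^\theta_sT^k_{t-s}f,\qquad
T_tf\coloneqq\sup_kT^k_tf .
\]
\end{definition}

Thus $T^0_t$ is the static envelope, and $T^k_t$ allows $k$ switches. The construction goes back to \citet{Nisio}; see also \citet{NR}. The next lemma is proved in \ref{app-meas}.

\begin{lemma}[Properties of the Nisio Semigroup]\label{lem-nisio}
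Let $f\in U(E)$.
\begin{itemize}
\item[(i)] The map $(t,x)\mapsto T_tf(x)$ is upper semianalytic, $T_0f=f$, and $(T_tf)_{t\ge0}$ is the least supersolution with $u_0\ge f$.
\item[(ii)] $T_{t+s}=T_tT_s$. Each $T_t$ is monotone and sublinear, and commutes with the addition of constants and with bounded increasing limits.
\item[(iii)] Suppose that all models are Feller and $f$ is lower semicontinuous, or that all models are strong Feller and $f\in B(E)$. Then, for $t>0$,
\begin{equation}\label{eq-partition}
T_tf=\sup_{0=s_0<\dots<s_k=t}T^0_{s_1-s_0}\cdots T^0_{s_k-s_{k-1}}f .
\end{equation}
\end{itemize}
\end{lemma}

By (iii), $(T_t)_{t\ge0}$ extends the semigroup of \citet[Section 5.2]{CC}. By (i) and (ii), it is the smallest monotone semigroup that dominates every model. It is therefore a substitute for a greatest element of $\mathbf Q$, and it always exists.

\begin{definition}[Reference Model]\label{def-ref}
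A \emph{reference model} is a pair $(\mathbf P,\mu)$, where $\mathbf P\in\mathbf Q$ and $\mu$ is an invariant probability measure of $\mathbf P$. It is \emph{convergent} if, for every $g\in B(E)$, $P_tg$ has a limit $\Pi g$ in $\LL^1(\mu)$ as $t\to\infty$. It is \emph{ergodic} if, in addition, $\Pi g=\mu(g)$ for every $g$.
\end{definition}

\begin{remark}[Two Classical Criteria]\label{rem-classical}
(a) If $\mathbf P$ is symmetric with respect to $\mu$, then $(\mathbf P,\mu)$ is convergent. Indeed, $N(t)=\|P_{t/2}g\|_2^2$ is nonincreasing, so
\[
\|P_tg-P_sg\|_2^2=N(2t)+N(2s)-2N(t+s)\to0\qquad\text{as }s,t\to\infty .
\]
It is ergodic exactly when its invariant functions are $\mu$-a.e.\ constant.

(b) If the measures $p_1(x,\cdot)$, $x\in E$, are mutually equivalent, then Doob's theorem states that $p_t(x,\cdot)\to\mu$ in total variation for every $x$ \citep{KS}. In this case $(\mathbf P,\mu)$ is ergodic.
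\end{remark}

\begin{lemma}[One Model Controls the Envelope]\label{lem-key}
Let $(\mathbf P,\mu)$ be a reference model and $f\in U(E)$. Then $t\mapsto\mu(T_tf)$ is nondecreasing. The functional
\[
\cR(f)\coloneqq\lim_{t\to\infty}\mu(T_tf)
\]
is monotone and sublinear, commutes with the addition of constants, and satisfies $\cR(T_tf)=\cR(f)$.

If $(\mathbf P,\mu)$ is convergent, then $T_tf$ converges in $\LL^p(\mu)$, for all $1\le p<\infty$, to a function $f_\infty$ such that $P_sf_\infty=f_\infty$ $\mu$-a.e.\ for every $s$. If $(\mathbf P,\mu)$ is ergodic, then $f_\infty=\cR(f)$.
\end{lemma}

\begin{proof}
Put $u_t=T_tf$. Since $u_{t+s}\ge P_su_t$ and $\mu$ is invariant,
\begin{equation}\label{eq-defect}
\|u_{t+s}-P_su_t\|_{\LL^1(\mu)}=\mu(u_{t+s})-\mu(u_t).
\end{equation}
Hence $\mu(u_t)$ is nondecreasing, and it is bounded by $\sup f$. The properties of $\cR$ follow from Lemma \ref{lem-nisio}(ii). In the convergent case, \eqref{eq-defect} gives
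\[
\limsup_{s\to\infty}\|u_{t+s}-\Pi u_t\|_{\LL^1(\mu)}\le\cR(f)-\mu(u_t),
\]
and the right-hand side vanishes as $t\to\infty$. So $(u_t)$ is Cauchy in $\LL^1(\mu)$, and its limit $f_\infty$ is also the limit of the invariant functions $\Pi u_t$. In the ergodic case these are the constants $\mu(u_t)$. Boundedness gives convergence in $\LL^p(\mu)$.
\end{proof}

The monotonicity in \eqref{eq-defect} has precedents. Comparison with a stationary optimally controlled process is a basic step in the analysis of relative value iteration by \citet{AB} and \citet{ABK}. On closed manifolds, \citet{FZ} write $\cR(f)-\mu(f)$ as the integral of a nonnegative defect, after obtaining convergence from Harnack inequalities. Here we use \eqref{eq-defect} to produce the convergence, with no information on the optimal switching rule.

We write $\cR^-(f)=-\cR(-f)$ for $f\in B(E)$. For unbounded $h\ge0$, we put $T_th=\sup_kT_t(h\wedge k)$ and $\cR(h)=\sup_k\cR(h\wedge k)$. Lemma \ref{lem-nisio}(ii) and the inequality $\mu(T_th)\le\cR(h)$ pass to these increasing limits.

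\begin{remark}[Static Envelopes]
Lemma \ref{lem-key} has no analogue for $T^0_t$. Let $(P_t)$ be the Ornstein-Uhlenbeck semigroup on $\mathbb R$, and let $P^\theta_t=P_{\theta t}$ for $\theta\in(0,1]$. All models are reversible and ergodic, with positive curvature. For $f=\cos$, however, $T^0_tf\to\sup_{s>0}P_sf$, which equals $1$ at $0$ and is less than $1$ at $\pi/2$.
\end{remark}

\section{Ergodicity in the Riemannian Manifold Case}\label{riemann}

In this section, $E$ is a smooth connected Riemannian manifold of dimension $n$, without boundary and not necessarily complete.

\begin{assumption}[Local Uniform Ellipticity]\label{ass-ell}
Each $\mathbf P^\theta$ is the transition semigroup of a nonexplosive diffusion. In a chart, its generator is $\sum_{i,j}a^{ij}_\theta\partial_{ij}+\sum_ib^i_\theta\partial_i$, with locally Lipschitz coefficients. On each compact subset of a chart there is $\Lambda<\infty$ such that $\Lambda^{-1}I\le a_\theta\le\Lambda I$ and $|b_\theta|\le\Lambda$ for all $\theta$.
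\end{assumption}

The last condition is automatic for finitely many elliptic generators. By classical parabolic theory \citep{Fr}, such diffusions are strong Feller, and $p^\theta_t(x,\cdot)$ is equivalent to the volume measure for all $t>0$ and $x\in E$.

\begin{theorem}[Limiting Behavior of $(T_t)$, $E$ Riemannian Manifold]\label{thm-manifold}
Let Assumption \ref{ass-ell} hold, and suppose that at least one model has an invariant probability measure. Then, for every $f\in B(E)$,
\[
\lim_{t\to\infty}T_tf=\cR(f)\qquad\text{uniformly on compact subsets of }E.
\]
In particular, $\cR(f)$ does not depend on the reference model.
\end{theorem}

\begin{proof}
Let $(\mathbf P,\mu)$ be a reference model. It is ergodic by Remark \ref{rem-classical}(b), and $\mu=\mu P_1$ is equivalent to the volume. Put $u_t=T_tf$. Take a chart containing the closure of the coordinate ball $B_2$ of radius $2$, and let $\Lambda$ be the constant for this closure. It suffices to prove uniform convergence on the concentric ball $B_1$. By Lemma \ref{lem-key}, $u_t\to\cR(f)$ in $\mu$-measure, hence in Lebesgue measure on $B_2$. By boundedness,
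\[
\varepsilon(t)\coloneqq\Big(\int_{t-1}^t\int_{B_2}|u_s(y)-\cR(f)|^{n+1}\dd y\dd s\Big)^{1/(n+1)}\longrightarrow0 .
\]

\emph{Step 1: A Nearly Optimal Switching Rule.}
Fix $x\in B_1$, $t>1$ and $\eta>0$. By \eqref{eq-partition}, there are $0=s_0<\dots<s_k=t$ such that the functions $g_k=f$ and $g_j=T^0_{s_{j+1}-s_j}g_{j+1}$ satisfy $g_0(x)\ge u_t(x)-\eta$. For $j<k$, $g_j$ is a supremum of continuous functions. By the Lindel\"of property, it is the supremum of countably many of them. So there is a countably valued Borel map $\theta_j:E\to\Theta$ with
\[
P^{\theta_j(y)}_{s_{j+1}-s_j}g_{j+1}(y)\ge g_j(y)-\eta/k,\qquad y\in E.
\]
Let $X$ start at $x$ and follow the diffusion with index $\theta_j(X_{s_j})$ during $[s_j,s_{j+1}]$. Then $\mathbb Ef(X_t)\ge u_t(x)-2\eta$. Since $u$ is a supersolution, the Markov property on each interval shows that $s\mapsto\mathbb Eu_{t-s}(X_s)$ is nonincreasing. Its values at $0$ and $t$ are $u_t(x)$ and $\mathbb Ef(X_t)$. Hence
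\begin{equation}\label{eq-near}
|u_t(x)-\mathbb Eu_{t-s}(X_s)|\le2\eta,\qquad 0\le s\le t.
\end{equation}

\emph{Step 2: Averaging over a Short Time.}
Let $\sigma$ be the exit time of $X$ from $B_2$, and let $\delta\in(0,1)$. Up to time $\sigma$, $X$ is an It\^o process with drift bounded by $\Lambda$ and covariance rate between $2\Lambda^{-1}I$ and $2\Lambda I$. It\^o's formula gives
\[
\mathbb P(\sigma\le\delta)\le\mathbb E|X_{\sigma\wedge\delta}-x|^2\le(2n+6)\Lambda\delta .
\]
For any such process, the estimate of \citet[Section 2.2]{Kry} states that
\[
\mathbb E\int_0^{\sigma\wedge1}|h(s,X_s)|\dd s\le C(n,\Lambda)\,\|h\|_{\LL^{n+1}([0,1]\times B_2)}
\]
for Borel $h$. It extends to universally measurable $h$, by taking a Borel majorant of $|h|$ that equals $|h|$ a.e. Average \eqref{eq-near} over $s\in[0,\delta]$, apply the estimate to $h(s,y)=u_{t-s}(y)-\cR(f)$, and let $\eta\to0$. We obtain
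\[
\sup_{x\in B_1}|u_t(x)-\cR(f)|\le(2n+6)\Lambda\delta\osc(f)+C(n,\Lambda)\,\varepsilon(t)/\delta .
\]
Now let $t\to\infty$, and then $\delta\to0$.
\end{proof}

\begin{corollary}[Ergodicity of $\mathbf Q$, $E$ Riemannian Manifold]\label{cor-manifold}
Under the hypotheses of Theorem \ref{thm-manifold}, let $f\in B(E)$.
\begin{itemize}
\item[(i)] For every $\theta$ and $x$, all limit points of $P^\theta_tf(x)$ as $t\to\infty$ lie in $[\cR^-(f),\cR(f)]$.
\item[(ii)] Let $\mathsf N$ be a nonempty set of initial laws and $\overline{\mathbb E}(g)=\sup_{\nu\in\mathsf N}\nu(g)$. If $\mathsf N$ is tight, then $\overline{\mathbb E}(T_tf)\to\cR(f)$. For any $\mathsf N$, if $\overline{\mathbb E}(T_tf)=\overline{\mathbb E}(f)$ for all $t$, then $\overline{\mathbb E}(f)\ge\cR(f)$.
\item[(iii)] $\cR^-(f)=\cR(f)$ if and only if $P^\theta_tf$ is independent of $\theta$ for every $t$.
\end{itemize}
\end{corollary}

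\begin{proof}
Part (i) follows from $-T_t(-f)\le P^\theta_tf\le T_tf$. For (ii), Theorem \ref{thm-manifold} gives $\nu(T_tf)\to\cR(f)$ for every $\nu$, uniformly on tight sets. For (iii), Lemma \ref{lem-key} gives
\[
\mu(|P^\theta_tf-P_tf|)\le\mu(T_tf)+\mu(T_t(-f))\le\cR(f)-\cR^-(f).
\]
If the right-hand side is zero, then $P^\theta_tf=P_tf$ everywhere for $t>0$, by continuity. Conversely, if all the orbits agree, then $(P_tf)$ and $(-P_tf)$ are supersolutions. So $T_t(\pm f)=\pm P_tf$, and $\cR(f)=\cR^-(f)=\mu(f)$.
\end{proof}

Part (i) is a version of \citet[Corollary 10.1]{CC} that needs no extremal elements and holds for all bounded observables. Its bounds allow switching, so they can be wider than static ones. Part (iii) makes the difference precise. Without switching, a common invariant measure makes the imprecision vanish in the limit. With switching, it vanishes only if it was absent at all times. \citet{FZ} prove a related rigidity statement for $G$-Brownian motion on closed manifolds.

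The next example lies outside the scope of the Harris theorems, and shows that Theorem \ref{thm-manifold} cannot come with a rate.

\begin{example}[One Stable and One Transient Model]\label{ex-slow}
On $\mathbb R$, let $\mathbf Q=\{\mathbf P^-,\mathbf P^+\}$ have generators $\partial^2\pm x\partial$. The model $\mathbf P^-$ preserves the standard Gaussian law, so Theorem \ref{thm-manifold} applies, although $\mathbf P^+$ is transient. Let $\epsilon:[0,\infty)\to(0,1]$ decrease to $0$, and put $f(x)=1-\epsilon(\log^+(|x|/2))$. Since $T_tf\ge P^+_tf\to1$, we have $\cR(f)=1$. On the other hand, $e^{2t}(1+x^2)$ is a supersolution, and
\[
f(x)\le1-\epsilon(t)+\epsilon(t)\min\{1,e^{-2t}x^2/4\}.
\]
Therefore $\cR(f)-T_tf(0)\ge\frac34\epsilon(t)$ for all $t$.
\end{example}

\section{Ergodicity in the General Case -- Measurable State Spaces}\label{general}

We now keep only Assumption \ref{ass-meas}. The following is our main result.

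\begin{theorem}[Limiting Behavior of $(T_t)$, General]\label{thm-general}
Let $(\mathbf P,\mu)$ be a convergent reference model, for instance a reversible one, and let $1\le p<\infty$. Then the following hold.
\begin{itemize}
\item[(i)] For every $f\in B(E)$, $T_tf$ converges in $\LL^p(\mu)$ to a $\mathbf P$-invariant function $f_\infty$. If $(\mathbf P,\mu)$ is ergodic, then $f_\infty$ is the constant $\cR(f)$.
\item[(ii)] For every $f\in B(E)$ and $\mu$-a.e.\ $x$,
\[
\lim_{t\to\infty}\frac1t\int_0^t|T_sf(x)-f_\infty(x)|\dd s=0 .
\]
Equivalently, $T_tf(x)\to f_\infty(x)$ along a set of times of density one, which may depend on $x$.
\item[(iii)] Let $f$ be Borel with $\cR\big((|f|-k)_+^p\big)\to0$ as $k\to\infty$, and let $f_k=(-k)\vee(f\wedge k)$. Then $T_tf\coloneqq\lim_kT_tf_k$ exists in $\LL^p(\mu)$, and it converges in $\LL^p(\mu)$ as $t\to\infty$. In the ergodic case the limit is the constant $\lim_k\cR(f_k)$.
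\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is contained in Lemma \ref{lem-key}. For (ii), put $u_t=T_tf$, take a bounded Borel version of $f_\infty$, and define
\[
D_n=\int_n^{n+1}|u_s-f_\infty|\dd s,\qquad e_n=\int_n^{n+1}(u_{s+1}-P_1u_s)\dd s\ge0 .
\]
By (i), $\mu(D_n)\to0$. By \eqref{eq-defect}, the series $\sum_n\mu(e_n)$ telescopes, and its sum is at most $\osc(f)$. Hence $g_j\coloneqq D_j+\sum_{k\ge j}e_k$ satisfies $\mu(g_j)\to0$.

Since $P_1f_\infty=f_\infty$ a.e., we have $D_{n+1}\le P_1D_n+e_n$ a.e. Iterating gives
\[
D_n\le P_{n-j}D_j+\sum_{k=j}^{n-1}P_{n-1-k}e_k\quad(n\ge j),
\qquad\text{and so}\qquad
\sum_{n=j}^{j+N-1}D_n\le\sum_{i=0}^{N-1}P_ig_j .
\]
Hopf's maximal inequality states that $\mu\{\sup_NN^{-1}\sum_{i<N}P_ig>\eta\}\le\mu(g)/\eta$ for $0\le g\in\LL^1(\mu)$ and $\eta>0$ \citep{Kre}. As the $D_n$ are bounded, we conclude that
\[
\mu\Big\{\limsup_{N\to\infty}\frac1N\sum_{n<N}D_n>\eta\Big\}\le\frac{\mu(g_j)}\eta\qquad\text{for every }j.
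\]
Letting $j\to\infty$ and then $\eta\to0$ proves (ii).

For (iii), let $0\le h\in B(E)$. By Jensen's inequality, $(T_t(h^p))^{1/p}$ is a supersolution, so $(T_th)^p\le T_t(h^p)$. Sublinearity gives $|T_tf_k-T_tf_l|\le T_t|f_k-f_l|$. Hence, for $l\ge k$,
\[
\sup_{t\ge0}\|T_tf_k-T_tf_l\|_{\LL^p(\mu)}^p\le\cR(|f_k-f_l|^p)\le\cR\big((|f|-k)_+^p\big).
\]
Thus $T_tf_k$ converges as $k\to\infty$, uniformly in $t$, and (iii) follows from (i).
\end{proof}

If $\mathbf Q$ has one element, then $\cR=\mu$ and (iii) covers all of $\LL^p(\mu)$. In the reversible case, this classical special case is the $\LL^2$ statement of \citet[Theorems 10 and 12]{CC}, and it needs no curvature bound. Theorem \ref{thm-general} says that the conclusion for bounded observables survives the addition of arbitrary further models. Without the absolute value, the existence of the limit in (ii) is an instance of the superadditive ergodic theory of \citet{AS}.

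For reversible families, no single model has to be ergodic. Given a probability measure $\mu$, call $A\in\mathcal F$ \emph{$\mathbf Q$-invariant} if, for all $t$ and $\theta$, $P^\theta_t\one_A=\one_A$ $\mu$-a.e.

\begin{corollary}[Ergodicity Criterion for Reversible Families]\label{cor-criterion}
Let each $\mathbf P^\theta$ be symmetric with respect to a probability measure $\mu_\theta$ equivalent to $\mu$. Consider the statements
\begin{itemize}
\item[(a)] every $\mathbf Q$-invariant set has $\mu$-measure $0$ or $1$;
\item[(b)] for every $f\in B(E)$, $T_tf$ converges to a constant in $\LL^2(\mu)$.
\end{itemize}
Then (a) implies (b). If $\Theta$ is countable and every map $t\mapsto p^\theta_t(x,\cdot)$ is weakly right-continuous, then (a) and (b) are equivalent.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm-general} to each $(\mathbf P^\theta,\mu_\theta)$. Equivalent probability measures define the same convergence in measure. So $T_tf$ has a limit $f_\infty$ in $\LL^2(\mu)$, and it is invariant under every model. For $c\in\mathbb R$, we have $P^\theta_t(f_\infty-c)_+\ge(f_\infty-c)_+$ a.e., and both sides have the same $\mu_\theta$-integral. Hence $(f_\infty-c)_+$ is invariant, and so is
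\[
\one_{\{f_\infty>c\}}=\lim_{k\to\infty}k\big[(f_\infty-c)_+-(f_\infty-c-1/k)_+\big].
\]
Under (a), $f_\infty$ is therefore constant.

For the converse, we use the inequality of \citet{Rota}: $\|\sup_jS^{2j}g\|_2\le2\|g\|_2$ for a symmetric Markov operator $S$ on a probability space and $g\ge0$. By monotone convergence, the same bound holds for $\sup_{t\in\mathbb D}P^\theta_tg$, where $\mathbb D$ is the set of nonnegative dyadic rationals.

Let $A$ be $\mathbf Q$-invariant, let $A'$ be a Borel set equal to $A$ a.e., and let $G\supseteq A'$ be open. Weak right-continuity gives $P^\theta_t\one_G\le\liminf_{s\downarrow t}P^\theta_s\one_G$. Thus, a.e.,
\[
\sup_{t\ge0}P^\theta_t\one_{A'}\le\sup_{t\in\mathbb D}P^\theta_t\one_G\le\one_A+\sup_{t\in\mathbb D}P^\theta_t\one_{G\setminus A'} .
\]
The last term has $\LL^2(\mu_\theta)$-norm at most $2\mu_\theta(G\setminus A')^{1/2}$, which can be made arbitrarily small. Since $\Theta$ is countable, there is a Borel set $A''$, equal to $A$ a.e., with $P^\theta_t\one_{A'}\le\one_{A''}$ everywhere for all $t$ and $\theta$. By induction, there are Borel sets $A_k$, equal to $A$ a.e., with $T^k_t\one_A\le\one_{A_k}$ for all $t$. Hence $T_t\one_A=\one_A$ a.e., and (b) forces $\mu(A)\in\{0,1\}$.
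\end{proof}

For one reversible semigroup, the maximal theorem of \citet{Stein} upgrades convergence in $\LL^2$ to convergence almost everywhere. One might then expect the exceptional times in Theorem \ref{thm-general}(ii) to disappear when all models are reversible. They do not.

\begin{theorem}[Failure of Almost Everywhere Convergence]\label{thm-counter}
For every $\varepsilon\in(0,1)$ there are a compact metric space $E$, a probability measure $\mu$, an open set $A\subset E$, and a family $\mathbf Q$ of two Feller semigroups, both symmetric and ergodic with respect to $\mu$, such that
\[
\liminf_{t\to\infty}T_t\one_A(x)\le\cR(\one_A)\le\varepsilon
\qquad\text{and}\qquad
\limsup_{t\to\infty}T_t\one_A(x)=1\qquad\text{for $\mu$-a.e.\ }x.
\]
\end{theorem}

The proof is in \ref{app-counter}. \citet{Kre87} found a counterexample to the pointwise ergodic theorem for nonlinear order-preserving contractions. There the Ces\`aro means diverge, which Theorem \ref{thm-general}(ii) rules out in our setting. Theorem \ref{thm-counter} shows that pointwise conclusions need some regularity shared by the models. In Section \ref{riemann} this was ellipticity, and in the next section it is curvature.

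\section{Ergodicity in the General Case -- Metric Spaces of Arbitrary Diameter}\label{metric}

Let $(E,d)$ be a complete separable metric space. We write $\Lip(f)$ for the Lipschitz constant of $f$, and $\Lip_b(E)$ for the bounded Lipschitz functions. \emph{Throughout this section, we assume that a reference model $(\mathbf P,\mu)$ exists.}

\begin{lemma}[From Mean to Pointwise Convergence]\label{lem-point}
Let $f\in B(E)$, and suppose that $\ell_t=\Lip(T_tf)$ is finite for $t>0$.
\begin{itemize}
\item[(i)] $|T_tf(x)-\cR(f)|\le\cR\big(\osc(f)\wedge\ell_td(x,\cdot)\big)$ for all $t>0$ and $x\in E$.
\item[(ii)] If $\ell_t\to0$, then $T_tf\to\cR(f)$ uniformly on bounded sets.
\item[(iii)] If $\sup_{t\ge1}\ell_t<\infty$, $(\mathbf P,\mu)$ is ergodic and $\mu$ has full support, then $T_tf\to\cR(f)$ uniformly on compact sets.
\end{itemize}
\end{lemma}

\begin{proof}
We have $|T_tf-T_tf(x)|\le\osc(f)\wedge\ell_td(x,\cdot)$. Applying $\cR$ to the two one-sided inequalities, and using $\cR(T_tf)=\cR(f)$, gives (i). Applying $\mu$ instead, dominated convergence shows in case (ii) that $T_tf(x)-\mu(T_tf)\to0$ uniformly on bounded sets. Since $\mu(T_tf)\to\cR(f)$, this proves (ii). For (iii), any open ball $O$ of radius $r$ satisfies
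\[
\sup_{O}|T_tf-\cR(f)|\le2r\ell_t+\|T_tf-\cR(f)\|_{\LL^1(\mu)}/\mu(O).
\]
Cover the compact set by finitely many such balls, let $t\to\infty$, and then let $r\to0$.
\end{proof}

\subsection{Wasserstein Contraction without Finite Diameter}

\begin{theorem}[Robust Ergodicity in Arbitrary Diameter]\label{thm-wass}
Suppose that, for some $\lambda\ge0$,
\begin{equation}\label{eq-lip}
\Lip(P^\theta_tg)\le e^{-\lambda t}\Lip(g),\qquad g\in\Lip_b(E),\ t\ge0,\ \theta\in\Theta .
\end{equation}
Let $f$ be bounded and uniformly continuous. If $\lambda>0$, then $T_tf\to\cR(f)$ uniformly on bounded sets. If $\lambda=0$, $(\mathbf P,\mu)$ is ergodic and $\mu$ has full support, then $T_tf\to\cR(f)$ uniformly on compact sets. For $f\in\Lip_b(E)$,
\begin{equation}\label{eq-wass-rate}
|T_tf(x)-\cR(f)|\le\cR\big(\osc(f)\wedge e^{-\lambda t}\Lip(f)\,d(x,\cdot)\big).
\end{equation}
\end{theorem}

\begin{proof}
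A bounded supremum of $\ell$-Lipschitz functions is $\ell$-Lipschitz. By induction on $k$, \eqref{eq-lip} thus holds for each $T^k_t$, and then for $T_t$. For $f\in\Lip_b(E)$, all claims now follow from Lemma \ref{lem-point}. A bounded uniformly continuous function is a uniform limit of bounded Lipschitz ones, and $T_t$ and $\cR$ are nonexpansive in the supremum norm.
\end{proof}

For $\lambda>0$, \eqref{eq-lip} is the dual form of the contraction assumption in \citet{CC}. If $E$ has finite diameter $D$, their Proposition 18 provides a reference model. Then \eqref{eq-wass-rate} gives $\|T_tf-\cR(f)\|_\infty\le De^{-\lambda t}\Lip(f)$. This is the estimate of their Theorem 23, with the constant $C_{t_0}$ replaced by $1$.

\subsection{Curvature of Either Sign and Borel Observables}

For $\rho\in\mathbb R$, put $J_t=(e^{2\rho t}-1)/\rho$, with $J_t=2t$ if $\rho=0$. We use the curvature bound only through two of its consequences. Below, $W_2$ is the $2$-Wasserstein distance.

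\begin{assumption}[Curvature at Least $\rho$]\label{ass-curv}
The space $(E,d)$ is a length space, and for all $\theta\in\Theta$, $t>0$, $x,y\in E$ and $g\in B(E)$,
\begin{align}
W_2\big(p^\theta_t(x,\cdot),p^\theta_t(y,\cdot)\big)&\le e^{-\rho t}d(x,y),\label{eq-w2}\\
P^\theta_tg(x)&\le\log P^\theta_te^g(y)+\frac{d(x,y)^2}{2J_t}.\label{eq-harnack}
\end{align}
\end{assumption}

Both inequalities hold on a complete connected manifold for generators $\Delta+Z_\theta$ that satisfy $CD(\rho,\infty)$, that is, $\mathrm{Ric}-\nabla Z_\theta\ge\rho$ \citep[Theorem 2.3.3]{Wang}. They also hold for the heat flows of $RCD(\rho,\infty)$ spaces $(E,d,\mathfrak m_\theta)$, which may be infinite dimensional \citep{AGS}.

\begin{theorem}[Robust Ergodicity under a Curvature Bound]\label{thm-curv}
Let Assumption \ref{ass-curv} hold. Then $T_t$ satisfies the log-Harnack inequality \eqref{eq-harnack}, and
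\begin{equation}\label{eq-smooth}
\Lip(T_tf)\le\osc(f)/\sqrt{J_t},\qquad f\in B(E),\ t>0.
\end{equation}
If $\rho\ge0$, then $T_tf\to\cR(f)$ uniformly on bounded sets for every $f\in B(E)$. If $\rho<0$ and $\mu$ has full support, the same holds uniformly on compact sets.
\end{theorem}

\begin{proof}
\emph{Step 1: The Log-Harnack Inequality Survives Switching.}
We show by induction that every $T^k_t$ satisfies \eqref{eq-harnack}. For $k=0$, take the supremum over $\theta$. Assume the claim for $k$. Let $t=s+r$ with $s,r>0$, and put $u=T^k_rg$ and $v=T^k_re^g$. Then $u(x')\le\log v(z')+d(x',z')^2/(2J_r)$ for all $x',z'$. Fix $z\in E$, and integrate this inequality against couplings of $p^\theta_s(x,\cdot)$ and $p^\theta_s(z,\cdot)$. By \eqref{eq-w2} and then \eqref{eq-harnack},
\[
P^\theta_su(x)\le P^\theta_s(\log v)(z)+\frac{d(x,z)^2}{2e^{2\rho s}J_r}
\le\log P^\theta_sv(y)+\frac{d(z,y)^2}{2J_s}+\frac{d(x,z)^2}{2e^{2\rho s}J_r}.
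\]
Here \eqref{eq-harnack} is applied to a Borel version of $\log v$ for the measure $p^\theta_s(z,\cdot)+p^\theta_s(y,\cdot)$. In a length space,
\[
\inf_z\Big\{\frac{d(x,z)^2}{a}+\frac{d(z,y)^2}{b}\Big\}=\frac{d(x,y)^2}{a+b},\qquad a,b>0 .
\]
Since $e^{2\rho s}J_r+J_s=J_t$, we obtain
\[
P^\theta_sT^k_{t-s}g(x)\le\log T^{k+1}_te^g(y)+\frac{d(x,y)^2}{2J_t}.
\]
This also holds for $s=0$, by the induction hypothesis, and for $s=t$, by \eqref{eq-harnack}. Taking suprema proves the claim for $k+1$. Letting $k\to\infty$ proves it for $T_t$.

\emph{Step 2: The Lipschitz Bound.}
We may assume that $0\le f\le1$. For $\eta>0$, apply Step 1 to $g=\log(1+\eta f)\ge\eta f-\eta^2/2$. This gives
\[
\eta T_tf(x)-\frac{\eta^2}2\le\eta T_tf(y)+\frac{d(x,y)^2}{2J_t}.
\]
The choice $\eta=d(x,y)/\sqrt{J_t}$ yields \eqref{eq-smooth}.

\emph{Step 3: Convergence.}
If $\rho\ge0$, then $J_t\to\infty$, and Lemma \ref{lem-point}(ii) applies. For any $\rho$, take $g=k\one_A$ in \eqref{eq-harnack} and let $k\to\infty$. We see that $p_1(y,A)=0$ implies $p_1(x,A)=0$. So $(\mathbf P,\mu)$ is ergodic by Remark \ref{rem-classical}(b). Since $J_t$ is increasing, Lemma \ref{lem-point}(iii) applies.
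\end{proof}

The intermediate point in Step 1 is in the spirit of the shifted composition method of \citet{AC}. For $G$-diffusions on $\mathbb R^n$, gradient and Harnack estimates were obtained by coupling in \citet{Song} and \citet{Yang}.

\subsection{An Exponential Rate at Curvature Zero}

We add a third standard consequence of $CD(0,\infty)$, namely Gaussian concentration of the transition kernels \citep[Theorem 5.5.2 and Proposition 5.4.1]{BGL}:
\begin{equation}\label{eq-conc}
P^\theta_te^g\le\exp\big(P^\theta_tg+t\,\Lip(g)^2\big),\qquad g\in\Lip_b(E),\ t\ge0,\ \theta\in\Theta .
\end{equation}

\begin{theorem}[Dimension-Free Exponential Ergodicity]\label{thm-rate}
There are universal constants $c,C>0$ with the following property. Suppose that Assumption \ref{ass-curv} holds with $\rho=0$, that \eqref{eq-conc} holds, and that $\cR(d(o,\cdot))\le m$ for some $o\in E$ and $m\in(0,\infty)$. Then
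\[
|T_tf(x)-\cR(f)|\le C\osc(f)\exp\Big(\frac{d(o,x)}m-\frac{ct}{m^2}\Big),\qquad f\in B(E),\ x\in E,\ t\ge0 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq-w2}, \eqref{eq-lip} holds with $\lambda=0$, so $T_t$ does not increase Lipschitz constants. By \eqref{eq-conc}, the family $\exp(T_tg+t\Lip(g)^2)$ is then a supersolution. Hence $T_t$ also satisfies \eqref{eq-conc}. By truncation, \eqref{eq-conc} and \eqref{eq-harnack} for $T_t$ extend to nonnegative Lipschitz functions $g$.

Put $K=10^5$, $r=Km$, $S=T_{r^2}$, $V=d(o,\cdot)/r$ and $W=e^{V/4}$. For each $k$, the function $T_t(V\wedge k)$ is $1/r$-Lipschitz, so
\[
T_t(V\wedge k)(o)\le\mu(T_t(V\wedge k))+\mu(V)\le2\cR(V)\le2/K .
\]
It follows that $T_tV$ is finite and $1/r$-Lipschitz, and that
\begin{equation}\label{eq-moments}
T_tV\le V+2/K,\qquad T_te^{aV}\le\exp\big(aT_tV+a^2t/r^2\big)\quad(a\ge0).
\end{equation}

\emph{Step 1: A Drift Inequality.}
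For $v\ge0$ we have $e^v\le1+e^8v+e^{2v-8}$, as one sees by separating $v\le8$ from $v>8$. By \eqref{eq-moments},
\[
Se^V(o)\le1+2e^8/K+e^{4/K-4}\le5/4 .
\]
The log-Harnack inequality gives $SV\le\log Se^V(o)+V^2/4$. So $SV\le1/2$ on the ball $\{V\le1\}$. In a length space, the distance from $x$ to this ball is $r(V(x)-1)_+$. Hence $SV\le1/2+(V-1)_+$ on $E$. Using \eqref{eq-moments} with $a=1/4$, we get
\[
SW\le\exp\big(\tfrac3{16}+\tfrac14(V-1)_+\big)\le\gamma W+2,\qquad\gamma\coloneqq e^{-1/16}.
\]
Also by \eqref{eq-moments}, $T_sW\le2W$ for $s\le r^2$. With $\beta=4/(1-\gamma)$, iteration gives
\begin{equation}\label{eq-drift}
S^kW\le\gamma^kW+\beta/2,\qquad T_sW\le2W+\beta\quad(s\ge0).
\end{equation}

\emph{Step 2: Contraction.}
Fix a universal integer $k$ with $\gamma^k+8\beta/\sqrt{2k}\le1/2$. Let $g\in B(E)$ satisfy $|g|\le W+\beta$, and put $g_1=(-\beta)\vee(g\wedge\beta)$. Then $|g-g_1|\le W$. By \eqref{eq-smooth}, \eqref{eq-drift} and $V\le4W$,
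\[
|S^kg-S^kg_1(o)|\le S^kW+\frac{2\beta V}{\sqrt{2k}}\le\frac12(W+\beta).
\]
By induction, there are constants $c_j$ with $|S^{jk}f-c_j|\le2^{-j}\osc(f)(W+\beta)$. By \eqref{eq-drift},
\[
|T_tf-c_j|\le2^{1-j}\osc(f)(W+\beta),\qquad t\ge jkr^2 .
\]
Evaluate at $o$ and let $t\to\infty$. Theorem \ref{thm-curv} gives $|\cR(f)-c_j|\le2^{1-j}\osc(f)(1+\beta)$. Taking $j=\lfloor t/(kr^2)\rfloor$ and using $1\le W\le e^{d(o,\cdot)/m}$ proves the theorem, with $c=(\log2)/(kK^2)$ and $C=8(1+\beta)$.
\end{proof}

Both constants of the Wasserstein theorem are thus replaced by the first moment $m$, which can be taken no larger than the diameter. The order $m^{-2}$ is optimal, because the Ornstein-Uhlenbeck generator $\partial^2-m^{-2}x\partial$ has spectral gap $m^{-2}$. For one reversible model, a spectral gap of this order is due to \citet{KLS} for convex bodies, and follows from \citet{Mil} on manifolds. Step 2 adapts the argument of \citet{HM}, which \citet{ZZa,ZZb} carried over to sublinear semigroups. Those papers take a drift inequality as a hypothesis. Step 1 derives one, with universal constants.

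\section{Conclusion}\label{concl}

The Nisio semigroup of an imprecise Markov semigroup inherits mean ergodicity from any one of its models. Ellipticity and curvature bounds turn mean convergence into pointwise convergence, and reversibility alone does not. Rates need further hypotheses, and at curvature zero a first moment suffices for an exponential one.

We leave two questions open. The models in Theorem \ref{thm-counter} are jump processes, and we do not know whether two symmetric diffusions can behave in the same way. We also do not know whether the moment condition of Theorem \ref{thm-rate} is automatic on a complete manifold when $\mathbf Q$ is finite and every model has an invariant probability measure.

\appendix

\section{Proof of Theorem \ref{thm-counter}}\label{app-counter}

We assign to each state $y$ of a reversible chain a time $\tau(y)$, and we arrange that switching reaches the target from $y$ essentially only when the remaining time is close to $\tau(y)$. Every $y$ then has a favorable horizon. For a fixed horizon, however, success requires the chain to meet the graph of $\tau$ in space-time, and we make this unlikely. The idea of a thin graph was suggested by the exceptional sets for the heat equation studied by \citet{KW}.

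\begin{lemma}[A Graph That Is Rarely Met]\label{lem-graph}
For every $\varepsilon>0$ there are a stationary, irreducible, reversible continuous-time Markov chain $(Y_t)$ on a finite set $\mathcal Y$, and a map $\tau:\mathcal Y\to[1,\infty)$, such that
\[
p(Y,\tau)\coloneqq\mathbb P\big(Y_{\tau(y)}=y\text{ for some }y\in\mathcal Y\big)<\varepsilon .
\]
\end{lemma}

\begin{proof}
Take any such chain $Y$ and any map $\tau$, and write $p=p(Y,\tau)$. Let $\xi$ be an independent stationary chain on $\{0,1\}$ that flips at rate $r$. Put $Y'=(\xi,Y)$ and $\tau'(i,y)=\tau(y)+ir^{-2}$. For $i=0,1$, let
\[
H_i=\{\xi_{ir^{-2}}=i\}\cap\{Y_{\tau(y)+ir^{-2}}=y\text{ for some }y\}.
\]
Outside an event of probability at most $2r\max\tau$, $\xi$ is constant on $[0,\max\tau]$ and on $[r^{-2},r^{-2}+\max\tau]$. In that case, the event defining $p(Y',\tau')$ occurs exactly when $H_0\cup H_1$ does. Each $H_i$ has probability $p/2$. As $r\to0$, we have $\mathbb P(H_0\cap H_1)\to p^2/4$, because $Y$ is mixing and $\mathbb P(\xi_0=0,\xi_{r^{-2}}=1)=(1-e^{-2/r})/4$. Hence $p(Y',\tau')\to p-p^2/4$. The infimum $p_*$ of all attainable values thus satisfies $p_*\le p_*-p_*^2/4$, so $p_*=0$.
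\end{proof}

\begin{lemma}[A Finite Block]\label{lem-block}
For every $\varepsilon\in(0,1)$ there are a finite set $F$, a subset $A$, and two irreducible rate matrices $L^1,L^2$ on $F$, reversible for the same probability measure $\nu$, whose Nisio semigroup satisfies
\[
\sup_{t\ge0}\nu(T_t\one_A)\le\varepsilon,\qquad\nu\Big\{\sup_{t\ge1}T_t\one_A\ge1-\varepsilon\Big\}\ge1-\varepsilon .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Parameters.}
Take $(Y,\tau)$ from Lemma \ref{lem-graph} with $p(Y,\tau)<\varepsilon/4$. Let $G$ be the generator of $Y$, $\pi$ its stationary law, and $q$ its largest total jump rate. We choose $\delta,\kappa,N,b$, in this order.

If $|s-\tau(Y_s)|\le\delta$ for some $s$, then for some $y$ either $Y_{\tau(y)}=y$, or $Y$ jumps within time $\delta$ of $\tau(y)$. This has probability at most $p(Y,\tau)+2\delta q|\mathcal Y|$. So we can fix $\delta\in(0,1)$, and then $\kappa>0$, with
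\begin{equation}\label{eq-delta}
\mathbb P\big(|s-\tau(Y_s)|\le\delta\text{ for some }s\ge0\big)\le\frac\varepsilon4,
\qquad
\frac{\kappa\,(1-e^{-\kappa\delta/2})}{\kappa+q+1}\ge1-\frac\varepsilon2 .
\end{equation}
For an integer $N\ge2$, put $h(y)=\lceil N(\tau(y)+\delta)\rceil$ and $M=\max h$. With $\zeta$ a Poisson process of rate one, define for $z\in\{0,\dots,M\}$
\[
\varphi_t(z)=\mathbb P(1\le z-\zeta_{Nt}\le2\delta N),\qquad\psi(t)=\mathbb P(\zeta_{Nt}<M).
\]
Then $\varphi_t(0)=0$, and $\partial_t\varphi_t(z)=N(\varphi_t(z-1)-\varphi_t(z))$ for $z\ge1$. The first two moments of the $M$-th arrival time of $\zeta$ give
\[
\int_0^\infty\psi(t)\dd t=\frac MN,\qquad\varphi_t(z)\le\psi(t)\le1\wedge\frac{M(M+1)}{N^2t^2}.
\]
As $N\to\infty$, $M/N$ stays bounded. By Chebyshev's inequality, $(h(y)-\zeta_{Nt})/N\to\tau(y)+\delta-t$ in probability, uniformly for bounded $t$. Hence $\varphi_t(h(y))\to1$ uniformly for $|t-\tau(y)|\le\delta/2$, and $\varphi_t(h(y))\to0$ for $|t-\tau(y)|>\delta$. By dominated convergence, we can fix $N$ such that
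\begin{equation}\label{eq-N}
\varphi_t(h(y))\ge1-\frac\varepsilon4\ \text{ if }|t-\tau(y)|\le\frac\delta2,
\qquad
\kappa\sum_y\int_{\{t\ge0:\,|t-\tau(y)|>\delta\}}\varphi_t(h(y))\dd t\le\frac\varepsilon4 .
\end{equation}
Finally, fix $b\in(0,1)$ with $b(M+1)/N\le\varepsilon/2$ and $e^{-b\max\tau}\ge1-\varepsilon/4$.

\emph{Step 2: The Two Models.}
Let $F=\mathcal Y\times\{0,\dots,M\}$ and $A=\{(y,z)\in F:1\le z\le2\delta N\}$. Under $L^1$, the coordinate $y$ moves according to $G$. Independently, $z$ decreases by one at rate $N$ if $z\ge1$, and increases by one at rate $b$ if $z<M$. The matrix $L^2$ has all these transitions, and also
\[
(y,0)\to(y,h(y))\ \text{ at rate }\kappa,\qquad(y,h(y))\to(y,0)\ \text{ at rate }\kappa(N/b)^{h(y)} .
\]
Both matrices are irreducible, and both satisfy detailed balance for $\nu(y,z)\propto\pi(y)(b/N)^z$. Note that $\nu\{z\ge1\}\le b/N$.

\emph{Step 3: Upper Bound.}
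Let $v_t(y)$ solve the linear system
\[
\partial_tv_t(y)=Gv_t(y)+\kappa\varphi_t(h(y))(1-v_t(y)),\qquad v_0=0 .
\]
By the Feynman-Kac formula, $1-v_t(y)=\mathbb E_y\exp\big(-\kappa\int_0^t\varphi_{t-s}(h(Y_s))\dd s\big)$. In particular, $0\le v_t\le1$. Reversing time and using \eqref{eq-delta} and \eqref{eq-N}, we get
\[
\pi(v_t)=\mathbb E\Big[1-\exp\Big(-\kappa\int_0^t\varphi_s(h(Y_s))\dd s\Big)\Big]\le\frac\varepsilon2 .
\]
Define
\[
w_t(y,z)=v_t(y)+(1-v_t(y))\varphi_t(z)+b\int_0^t\psi(s)\dd s .
\]
Then $w_0=\one_A$. The upward steps of $z$ contribute at most $b\psi(t)$ to $L^1w_t$. Therefore
\[
(\partial_t-L^1)w_t(y,z)\ge(1-\varphi_t(z))\,\kappa\varphi_t(h(y))(1-v_t(y))\ge0 .
\]
The function $(L^2-L^1)w_t$ equals $\kappa\varphi_t(h(y))(1-v_t(y))$ at $(y,0)$, and it is nonpositive when $z\ge1$. Since $\varphi_t(0)=0$, it follows that $(\partial_t-L^2)w_t\ge0$ as well. So, for $i=1,2$, the map $s\mapsto e^{(t-s)L^i}w_s$ is nondecreasing on $[0,t]$. This means that $w$ is a supersolution. By Lemma \ref{lem-nisio}(i),
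\[
\nu(T_t\one_A)\le\nu(w_t)\le\frac\varepsilon2+\frac bN+\frac{bM}N\le\varepsilon .
\]

\emph{Step 4: Lower Bound.}
Put $u_s=T_s\one_A$ and fix $y$. For $s\in[\tau(y)-\delta/2,\tau(y)]$, use the first model and discard the event that the rate-$b$ clock rings. By \eqref{eq-N},
\[
u_s(y,h(y))\ge e^{-bs}\varphi_s(h(y))\ge1-\varepsilon/2 .
\]
Let $\alpha\in[\kappa,\kappa+q+1]$ be the total jump rate of $L^2$ at $(y,0)$. For such $s$, the inequality $u_{s+r}\ge e^{rL^2}u_s$ gives
\[
u_{s+r}(y,0)\ge(1-\alpha r)u_s(y,0)+\kappa r(1-\varepsilon/2)-O(r^2),
\]
uniformly in $s$. Start at $s=\tau(y)-\delta/2$, iterate $j$ times with $r=\delta/(2j)$, and let $j\to\infty$. By \eqref{eq-delta},
\[
u_{\tau(y)}(y,0)\ge\Big(1-\frac\varepsilon2\Big)\frac\kappa\alpha\big(1-e^{-\alpha\delta/2}\big)\ge1-\varepsilon .
\]
Since $\tau\ge1$ and $\nu\{z=0\}\ge1-\varepsilon$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-counter}]
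For $j\ge1$, apply Lemma \ref{lem-block} with $\varepsilon_j=2^{-j}\varepsilon$. Call the resulting objects $F_j,A_j,L^1_j,L^2_j,\nu_j$, and let $T^{(j)}$ be their Nisio semigroup. Put
\[
E=\prod_jF_j,\qquad\mu=\bigotimes_j\nu_j,\qquad P^i_t=\bigotimes_je^{(t/j)L^i_j}\quad(i=1,2),\qquad A=\bigcup_j\{x:x_j\in A_j\}.
\]
The space $E$ is compact and metrizable, and $A$ is open. Functions of finitely many coordinates are dense in $C(E)$ and in $\LL^2(\mu)$. On them, each $\mathbf P^i$ acts as a finite irreducible reversible chain. Hence both semigroups are Feller, symmetric and ergodic, and Assumption \ref{ass-meas} holds.

By Definition \ref{def-nisio}, $T_t$ maps the indicator of $\{x:x_j\in A_j\}$ to $x\mapsto T^{(j)}_{t/j}\one_{A_j}(x_j)$. By Lemma \ref{lem-nisio}(ii),
\[
\sup_jT^{(j)}_{t/j}\one_{A_j}(x_j)\le T_t\one_A(x)\le\sum_jT^{(j)}_{t/j}\one_{A_j}(x_j).
\]
The upper bound gives $\cR(\one_A)\le\varepsilon$, and Theorem \ref{thm-general}(ii) gives the claim on the lower limit. By the lower bound and the Borel-Cantelli lemma, for $\mu$-a.e.\ $x$ we have $\sup_{t\ge j}T_t\one_A(x)\ge1-\varepsilon_j$ for all large $j$. So the upper limit is $1$.
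\end{proof}

\section{Measurability and Proof of Lemma \ref{lem-nisio}}\label{app-meas}

A function $g$ on a standard Borel space is upper semianalytic if all the sets $\{g>c\}$ are analytic. We use the following facts from \citet[Chapter 7]{BS}. Bounded upper semianalytic functions are universally measurable. Their class is stable under sums, bounded countable suprema, Borel changes of variable, suprema over the sections of a Borel set, and integration against Borel kernels. The Chapman-Kolmogorov equation, invariance of a measure, and Fubini's theorem extend to bounded universally measurable functions. To see this, enclose the function between two Borel functions that agree a.e.\ for the relevant measure.

\begin{proof}[Proof of Lemma \ref{lem-nisio}]
(i) By induction, $(t,x)\mapsto T^k_tf(x)$ is upper semianalytic, takes values in $[\inf f,\sup f]$, and equals $f$ at $t=0$. The same is then true of $T_tf$. The choice $s=0$ shows that $T^k_tf$ increases with $k$. By monotone convergence,
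\[
P^\theta_sT_tf=\lim_kP^\theta_sT^k_tf\le\lim_kT^{k+1}_{t+s}f=T_{t+s}f .
\]
If $u$ is a supersolution with $u_0\ge f$, then $u_t\ge T^k_tf$ for all $t$, by induction on $k$.

(ii) Supersolutions are stable under sums, positive multiples, addition of constants and increasing limits. Together with (i), this gives the stated properties of $T_t$. The family $(T_{t+s}f)_{t\ge0}$ is a supersolution starting at $T_sf$, so $T_{t+s}f\ge T_tT_sf$. Conversely, put $w_r=T_rf$ for $r\le s$, and $w_r=T_{r-s}T_sf$ for $r\ge s$. If $r<s<r'$, then
\[
P^\theta_{r'-r}w_r=P^\theta_{r'-s}P^\theta_{s-r}w_r\le P^\theta_{r'-s}w_s\le w_{r'} .
\]
So $w$ is a supersolution, and $T_{t+s}f\le T_tT_sf$.

(iii) Let $N_tf$ be the right-hand side of \eqref{eq-partition}, with $N_0f=f$. By (ii), $N_tf\le T_tf$. Under either hypothesis, the functions in the supremum are lower semicontinuous. They increase when the partition is refined, because $T^0_{s+r}\le T^0_sT^0_r$. By the Lindel\"of property, $N_tf$ is the limit of an increasing sequence of them. Monotone convergence then gives $P^\theta_sN_tf\le N_{t+s}f$. Thus $(N_tf)$ is a supersolution, and $N_tf\ge T_tf$.
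\end{proof}

\end{document}
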